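# A Short Proof of the Learning Rates in a Network of Cournot Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the learning rates that Kreuzmair (2024) obtains for a network of Cournot markets. As in that paper, demand is linear, costs are quadratic, quantities and prices are assumed to stay away from zero, and the rates refer to expected values. On every strongly connected network, and more generally on every network with a cycle, the vector of individual quantities approaches equilibrium at the exact order $t^{-1/2}$ for generic initial beliefs. Market totals, firm totals and prices converge at a strictly higher polynomial rate. Both statements follow from one identity for the learning matrix and the spectral theorem, applied directly in discrete time. The argument also gives the leading constant and shows that a link can be slow only if it lies on a cycle, which corrects the link-by-link reading of the original theorem.

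**Keywords:** Cournot competition, least squares learning, speed of convergence, cycle space

## 1 Introduction

A price tells a firm how much was sold in a market, but not who sold it. One may therefore expect firms that learn from prices to get totals right sooner than the division of those totals. Kreuzmair (2024) makes this precise for firms that supply several markets and estimate demand intercepts by least squares. His Theorem 1 says that individual quantities converge like $t^{-1/2}$ on strongly connected networks. His Theorem 2 says that totals and prices converge faster.

The original proof, the only one I know of, has several stages. It solves each firm's problem explicitly and computes the spectra of the resulting blocks. It then bounds the spectrum of the assembled matrix by a norm estimate, transfers the bound to a matrix that accounts for absent links, and constructs the slow eigenvectors in a separate calculation. Finally, a stochastic approximation theorem connects the eigenvalues to the learning process.

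I replace these stages by one observation. If the first-order conditions are left unsolved, the learning matrix is

$$A=\tfrac12 I+\tfrac12 SH^{-1},$$

where $H$ is positive definite and the quadratic form of $S$ is a weighted sum of the squared market and firm totals. Every mode therefore has exponent at least $\frac12$, with equality exactly when all its totals vanish. The case of equality gives the first theorem and the case of strict inequality gives the second. The discrete recursion is solved exactly, so no approximation theorem is needed.

I keep the original assumptions: linear demand, quadratic costs, non-binding sign constraints, and rates measured on expected values. The proof also brings out two qualifications that the first theorem needs. Initial beliefs must be generic, since identical initial beliefs leave the slow modes unexcited. Moreover, strong connectivity makes the vector of quantities slow, but not each of its entries. Section 4.2 gives a strongly connected network in which one link is always fast.

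The ingredients have a history. İlkılıç (2009) and Bimpikis et al. (2019) characterize the equilibrium of the static game, treating firm–market links as the basic objects, as I do. Abolhassani et al. (2014) show that the game has a potential, which accounts for the symmetry of the matrices below.

The learning rule is a noisy form of fictitious play, which Deschamps (1975) and Thorlund-Petersen (1990) study in a single Cournot market. Ghosh (2026) obtains convergence rates for the related continuous best-response dynamics in quadratic potential games and in several Cournot models.

The description of the slow directions by vanishing totals is due to Kreuzmair (2024). His eigenvalue bound uses a symmetrization that he credits to user1551 (2023), and the textbook simultaneous diagonalization used here (Horn & Johnson, 2013) is a relative of that step. The connection between vanishing totals and even cycles is classical in the theory of line graphs (Doob, 1973). My contribution is the decomposition of $A$ and the short route from it to both theorems.

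Section 2 recalls the model, Section 3 derives the decomposition and states the results, Section 4 treats two examples, and Section 5 concludes. The proofs are in the Appendix. They use no result of Kreuzmair (2024).

## 2 Model

A bipartite graph joins $M$ markets to $J$ firms. It has a set $E$ of $D\ge1$ links and $\kappa$ connected components. Quantities $q_t$ and beliefs $a_t$ are vectors in $\mathbb R^E$, with one entry for each link $(m,j)$. Define the matrices $X$ and $Y$ of market totals and firm totals by

$$(Xq)_m=\sum_{j:(m,j)\in E}q^{m,j},\qquad (Yq)_j=\sum_{m:(m,j)\in E}q^{m,j}.$$

Their transposes copy a number attached to a market or a firm onto each of its links.

In period $t=1,2,\dots$, firm $j$ expects the price $a_{t-1}^{m,j}-\frac\beta2q^{m,j}$ in market $m$ and has costs $\frac12(Yq)_j^2$. Its first-order conditions are

$$a_{t-1}^{m,j}=\beta q_t^{m,j}+(Yq_t)_j. \tag{1}$$

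Realized prices are

$$p_t=\alpha\mathbf 1-\tfrac\beta2Xq_t+\varepsilon_t, \tag{2}$$

where $\alpha,\beta>0$ and the shocks $\varepsilon_t^m$ are bounded and i.i.d. with mean zero. Starting from a given vector $a_0$, firms revise their intercepts by recursive least squares:

$$a_t=a_{t-1}+\tfrac1t\left(X^\top p_t+\tfrac\beta2q_t-a_{t-1}\right). \tag{3}$$

Like Kreuzmair (2024, Section 3), I assume that the zero bounds on quantities and prices do not bind. All results thus concern the system (1)–(3). Proposition 3.2 gives a sufficient condition for the bounds never to be reached.

## 3 General Network

### Firm decisions

In vector form, (1) reads

$$a_{t-1}=Hq_t,\qquad H=\beta I+Y^\top Y. \tag{4}$$

The matrix $H$ is symmetric and positive definite, so beliefs determine quantities. The entries of $H^{-1}$ will not be needed.

### Dynamics of firm beliefs

By (2) and (4), the bracket in (3) equals

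$$\alpha\mathbf 1+X^\top\varepsilon_t-\left(\tfrac\beta2I+\tfrac\beta2X^\top X+Y^\top Y\right)q_t .$$

The matrix multiplying $q_t$ is $\frac12(H+S)$, where

$$S=\beta X^\top X+Y^\top Y .$$

Hence

$$a_t=a_{t-1}+\tfrac1t\left(\alpha\mathbf 1-Aa_{t-1}+X^\top\varepsilon_t\right),\qquad A=\tfrac12I+\tfrac12SH^{-1}. \tag{5}$$

This $A$ is Kreuzmair's learning matrix without the zero rows and columns that stand for absent links.

Since $H+S$ is positive definite, $A=\frac12(H+S)H^{-1}$ is invertible. The unique steady state is $\bar a=\alpha A^{-1}\mathbf 1$, with quantities $\bar q=H^{-1}\bar a$ and prices $\bar p=\alpha\mathbf 1-\frac\beta2X\bar q$. Link by link, the equation $\frac12(H+S)\bar q=\alpha\mathbf 1$ says

$$\bar p^m-\tfrac\beta2\bar q^{m,j}=(Y\bar q)_j. \tag{6}$$

These are the first-order conditions of the full-information Cournot–Nash equilibrium.

### Analysis

Let

$$Z=\{z\in\mathbb R^E: Xz=0,\ Yz=0\}$$

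be the space of reallocations that change no total, and let $P$ be the orthogonal projection onto $Z$.

**Proposition 3.1.** *The matrix $A$ is diagonalizable, and its eigenvalues are real and at least $\frac12$. Moreover, $\ker(A-\frac12I)=Z$.*

*Proof.* See Appendix A.1. □

Write $\lambda_*$ for the smallest eigenvalue of $A$ that exceeds $\frac12$. It exists because $S\neq0$.

The next two notions are Kreuzmair's.

**Definition 3.1 (Connectivity).** The network is *weakly connected* when $D\ge M+J$. It is *strongly connected* when every market and every firm has two or more links.

**Lemma 3.1.** *The space $Z$ has dimension $D-M-J+\kappa$, which is positive for weakly or strongly connected networks. A link $e$ lies on a cycle if and only if $z_e\ne0$ for some $z\in Z$.*

*Proof.* See Appendix A.2. □

Together, these two results recover Kreuzmair's Proposition 3.2. His dimension formula is the case $\kappa=1$.

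To state the main results, put

$$\gamma_t=\prod_{k=1}^t\left(1-\frac1{2k}\right)=\binom{2t}{t}4^{-t}\sim\frac1{\sqrt{\pi t}},$$

where the asymptotic relation is Wallis's formula. Implied constants may depend on the network, the parameters and $a_0$.

**Theorem 1 (Learning on Links).** *For every network and every $a_0$, the solution of (1)–(3) satisfies*

$$\mathbb E q_{t+1}-\bar q=\frac{\gamma_t}{\beta}Pa_0+O(t^{-\lambda_*}),\qquad \lambda_*>\tfrac12. \tag{7}$$

*In particular:*

1. *Suppose the network is strongly connected, is weakly connected, or just contains a cycle. Then $\ker P$ is a proper subspace, and for every $a_0$ outside it,*
$$\|\mathbb Eq_t-\bar q\|\sim\frac{\|Pa_0\|}{\beta\sqrt{\pi t}}.$$
2. *On a link that lies on a cycle, the expected error has exact order $t^{-1/2}$ for every $a_0$ outside a hyperplane. On any other link it is $O(t^{-\lambda_*})$ for every $a_0$.*

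*Proof.* See Appendix A.1. □

**Theorem 2 (Learning of Totals).** *For every network and every $a_0$, the solution of (1)–(3) satisfies*

$$X(\mathbb Eq_t-\bar q)=O(t^{-\lambda_*}),\qquad Y(\mathbb Eq_t-\bar q)=O(t^{-\lambda_*}),\qquad \mathbb Ep_t-\bar p=O(t^{-\lambda_*}).$$

*Whenever $Pa_0\neq0$, expected market totals, firm totals and prices therefore converge at a strictly higher rate than the vector of expected individual quantities.*

*Proof.* See Appendix A.1. □

The exponent $\frac12$ has a direct explanation. Sum (3) with alternating signs around a cycle. Each price enters once with each sign and drops out. The same sum applied to (1) removes the marginal costs, so the signed sum of the terms $\frac\beta2q_t$ is half the signed sum of the beliefs. The signed sum of beliefs is therefore multiplied by exactly $1-\frac1{2t}$, whatever the prices are.

The condition $Pa_0\ne0$ cannot be dropped. If all initial beliefs are equal, then $Pa_0=0$, and (7) shows that every link is fast.

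The last result is not needed for the theorems. It describes realized paths and shows why the rates must refer to expected values.

**Proposition 3.2.** *The solution of (1)–(3) has the following properties.*

1. *Almost surely, $a_t\to\bar a$ and $q_t\to\bar q$.*
2. *Suppose $\bar q$ and $\bar p$ are strictly positive. If $\|a_0-\bar a\|$ and the bound on the shocks are small enough, all quantities and prices remain strictly positive.*
3. *Suppose the shocks have positive variance and market $m$ has a link. Then the standard deviation of $(Xq_t)_m$ is at least a positive multiple of $t^{-1/2}$ for large $t$.*

*Proof.* See Appendix A.3. □

## 4 Networks with a special structure

### 4.1 Complete network

If every firm supplies every market, $X^\top X$ and $Y^\top Y$ act on different factors of $\mathbb R^M\otimes\mathbb R^J$. Their eigenvalues are $x\in\{0,J\}$ and $y\in\{0,M\}$, respectively. By (5), $A$ acts on each joint eigenspace as $\frac12+\frac{\beta x+y}{2(\beta+y)}$.

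| $(x,y)$ | Eigenvalue | Dimension |
|---|---|---|
| $(0,0)$ | $\frac12$ | $(M-1)(J-1)$ |
| $(0,M)$ | $\frac{2M+\beta}{2(M+\beta)}$ | $J-1$ |
| $(J,M)$ | $\frac{2M+(J+1)\beta}{2(M+\beta)}$ | $1$ |
| $(J,0)$ | $\frac{J+1}2$ | $M-1$ |

These are the eigenvalues in Kreuzmair's Proposition 4.2. Setting $M=1$ gives those for a single market in his Proposition 4.1.

### 4.2 A network with a bridge

Let firms 1 and 2 supply markets 1 and 2, and let firms 3 and 4 supply markets 3 and 4. Add one link, the bridge, from firm 2 to market 3. This network is strongly connected, but for every $q$,

$$q^{3,2}=(Yq)_1+(Yq)_2-(Xq)_1-(Xq)_2 .$$

By Theorem 2, the expected error on the bridge is $O(t^{-\lambda_*})$ for all initial beliefs. So strong connectivity does not give every individual quantity the exact order $t^{-1/2}$. Part 2 of Theorem 1 is the correct link-by-link statement.

The example respects the sign constraints. For $\alpha=29$ and $\beta=2$, the solution of (6) is 3 on the bridge, 5 on the four links adjacent to it, and 6 on the other four. The prices are $18,18,16,17$, so part 2 of Proposition 3.2 applies.

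## 5 Conclusion

In the linear-quadratic model with non-binding sign constraints, the exponent of each learning mode is one half plus a weighted sum of the squares of its totals. This single fact yields both the slow convergence of expected individual quantities and the faster convergence of expected totals and prices. The slow modes are the reallocations around cycles of the network, which leave all prices and marginal costs unchanged.

## A Appendix

### A.1 Proof of the main results

**Proof of Proposition 3.1.** The matrix $A^\top=\frac12I+\frac12H^{-1}S$ is self-adjoint for the inner product $u^\top Hv$. By the spectral theorem, it has an eigenbasis $v_1,\dots,v_D$ that is orthonormal for this inner product. The eigenvalues are

$$\lambda_i=v_i^\top HA^\top v_i=\tfrac12+\tfrac12\left(\beta\|Xv_i\|^2+\|Yv_i\|^2\right)\ \ge\ \tfrac12. \tag{8}$$

Since $\ker S=Z$, the $v_i$ with $\lambda_i=\frac12$ form a basis of $Z$. Since $H=\beta I$ on $Z$, we also have $\ker(A-\frac12I)=\ker(SH^{-1})=HZ=Z$. □

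**Proof of Theorem 1.** Put $c_{i,t}=v_i^\top(a_t-\bar a)$. Orthonormality gives $H^{-1}=\sum_iv_iv_i^\top$, so (4) and (5) become

$$q_{t+1}-\bar q=\sum_ic_{i,t}v_i,\qquad c_{i,t}=\left(1-\frac{\lambda_i}t\right)c_{i,t-1}+\frac{(Xv_i)^\top\varepsilon_t}{t}. \tag{9}$$

Taking expectations and iterating,

$$\mathbb Eq_{t+1}-\bar q=\sum_i\ \prod_{k=1}^t\left(1-\frac{\lambda_i}k\right)v_iv_i^\top(a_0-\bar a). \tag{10}$$

The terms with $\lambda_i>\frac12$ are $O(t^{-\lambda_*})$, because $0<1-\lambda_i/k\le e^{-\lambda_i/k}$ for $k>\lambda_i$.

In the terms with $\lambda_i=\frac12$, the product is $\gamma_t$. Here $Xv_i=0$, so the entries of $v_i$ sum to zero and

$$\tfrac12v_i^\top\bar a=v_i^\top A\bar a=\alpha v_i^\top\mathbf 1=0.$$

As $H=\beta I$ on $Z$, the corresponding vectors $\sqrt\beta\,v_i$ form a Euclidean orthonormal basis of $Z$. These terms therefore add up to $\gamma_tPa_0/\beta$, which proves (7).

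Parts 1 and 2 now follow from Lemma 3.1. It shows that $P\ne0$ under the hypotheses of part 1, and that row $e$ of $P$ is nonzero exactly when $e$ lies on a cycle. □

**Proof of Theorem 2.** Multiply (7) by $X$ and by $Y$, and use $XP=0$ and $YP=0$. For prices, (2) gives $\mathbb Ep_t-\bar p=-\frac\beta2X(\mathbb Eq_t-\bar q)$. □

*Remark.* For Kreuzmair's approximating differential equation $\frac{d}{d\tau}a=-A(a-\bar a)$, the product in (10) becomes $e^{-\lambda_i\tau}$. At $\tau=\log t$, the same proof gives (7) with $t^{-1/2}$ in place of $\gamma_t$.

### A.2 Proof of Lemma 3.1

The space $Z$ is the orthogonal complement of the image of the map $(u,w)\mapsto X^\top u+Y^\top w$, whose entry on link $(m,j)$ is $u_m+w_j$. A pair $(u,w)$ is in the kernel exactly when $u$ and $-w$ equal a common constant on each component. The kernel thus has dimension $\kappa$, and $\dim Z=D-(M+J-\kappa)$. This is positive if $D\ge M+J$. Strong connectivity implies that inequality, since the $M+J$ degrees sum to $2D$.

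If $e$ lies on a cycle, the cycle has even length. Alternating values $\pm1$ along it, with zeros elsewhere, give a vector $z\in Z$ with $z_e\ne0$.

If $e=(m,j)$ lies on no cycle, delete $e$ and let $U$ be the component of $m$, so that $j\notin U$. For $z\in Z$, add the totals of the markets in $U$ and subtract those of the firms in $U$. Every link except $e$ cancels, leaving $z_e=0$. □

### A.3 Proof of Proposition 3.2

For parts 1 and 2, fix $i$ and write (9) as $c_t=(1-\lambda/t)c_{t-1}+\xi_t/t$. The $\xi_t$ are bounded and i.i.d. with mean zero. Fix an integer $T>\lambda$.

*Part 1.* The products $\rho_t=\prod_{k=T+1}^t(1-\lambda/k)$ decrease to zero, and

$$c_t=\rho_tc_T+\rho_t\sum_{k=T+1}^t\frac{\xi_k}{k\rho_k}.$$

Kolmogorov's strong law (Shiryaev, 1996, Chapter IV, §3) states that if $\eta_k$ are independent with mean zero, $0<b_k\uparrow\infty$ and $\sum_k\operatorname{Var}(\eta_k)/b_k^2<\infty$, then $b_t^{-1}\sum_{k\le t}\eta_k\to0$ almost surely. It applies with $\eta_k=\xi_k/(k\rho_k)$ and $b_k=1/\rho_k$, because $\sum_k k^{-2}<\infty$. Hence $c_t\to0$ almost surely, and (9) and (4) give the claim.

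*Part 2.* For $t>T$, the number $c_t$ is a convex combination of $c_{t-1}$ and $\xi_t/\lambda$. The first $T$ steps are linear in $c_0$ and the shocks. So $\sup_t|c_t|$ is at most a constant times $|c_0|+\sup_t|\xi_t|$. By (9) and (2), quantities and prices stay uniformly close to $\bar q$ and $\bar p$ when the initial error and the shocks are small.

*Part 3.* By (9), the coefficient of $\varepsilon_k^m$ in $(Xq_{t+1})_m$ is

$$\frac1k\sum_i(Xv_i)_m^2\prod_{l=k+1}^t\left(1-\frac{\lambda_i}l\right).$$

Take $t\ge4\max_i\lambda_i$ and $t/2\le k\le t$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, the $i$th product is at least $e^{-2\lambda_i}$. Some $(Xv_i)_m$ is nonzero, because the $v_i$ form a basis and market $m$ has a link. Thus at least $t/2$ independent shocks have coefficients bounded below by a positive multiple of $1/t$. The variance is therefore at least a positive multiple of $1/t$. □
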